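\documentclass[aps,pra,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Av}{\mathbb{E}}
\newcommand{\Ann}{\mathbb{A}}

\begin{document}

\title{Communication cost of the exact one-way classical simulation of an arbitrary bipartite pure state}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine, up to universal multiplicative and additive constants, the average number of bits needed to simulate exactly the local measurements on any bipartite pure state, using shared randomness and one-way communication. Let $\lambda_1\ge\lambda_2\ge\dots$ be the Schmidt probabilities, finite or infinite in number. If the sender's measurement is arbitrary and the receiver performs any generalized measurement with at most $m$ outcomes, the cost is of order $\sum_j\log(1+\min\{m,j\}\,j\lambda_j)$. If both measurements have two outcomes, it is of order $\sum_j j\lambda_j$. In particular, reproducing the marginals, which the two-bit protocol of Regev and Toner ignores, raises the average cost of $n$ ebits to order $2^n$, even with two-way communication. For many copies of a state of finite Schmidt rank, the exponential growth rate of the two-outcome cost is exactly the logarithmic negativity.
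\end{abstract}
\maketitle

Every pure entangled state produces correlations that no local classical model can explain. The size of this failure can be measured by letting one party send a message to the other. How long must the message be, for a given state, if the quantum probabilities are to be reproduced exactly? For two qubits, one or two bits are enough~\cite{toner,renner}. In dimension four and above, de Gois, Santos and Vieira recently showed that no bounded number of bits suffices for the maximally entangled state~\cite{gois}. The relevant quantity is therefore the {\it average} length of the message. In dimension $N$ it is $O(N\log N)$, as proved for two-way protocols in Ref.~\cite{massar} and for one-way protocols in Ref.~\cite{castellano}. Lower bounds of order $N$ go back to Ref.~\cite{brassard}. Montina derived such bounds for a quantum channel from the double cap conjecture~\cite{montina}, whose real version has now been proved~\cite{ibiapina}, and the order $N\log N$ was conjectured in Ref.~\cite{wolf}. These results describe the hardest state of a given dimension. They do not tell how the cost depends on the entanglement, or when it is finite in infinite dimension.

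A second gap concerns measurements with two outcomes. Regev and Toner showed that their correlation can be simulated with two bits in any dimension, provided that the marginals are disregarded~\cite{regev}. With the marginals, neither the worst-case length~\cite{montina,gois} nor the variance of the length~\cite{kosowski} stays bounded. Ref.~\cite{montina} also argues for an exponential bound on the average, using rank-$1$ projectors. That argument passes through a conversion to a channel protocol and controls only the rare runs in which the sender obtains the rank-$1$ outcome. Indeed, we will see that these measurements cost $O(1)$ bits when the average is taken over all runs. To our knowledge, a constant average cost for all two-outcome measurements had not been excluded.

Here we fill both gaps. For a pure state with Schmidt probabilities $\lambda_1\ge\lambda_2\ge\dots$, define
\be
F_m=\sum_{j\ge1}\log\left(1+\min\{m,j\}\,j\lambda_j\right),\qquad G=\sum_{j\ge1}j\lambda_j .
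\ee
We prove that, up to universal constants, $F_m$ is the average cost of an exact one-way simulation when the sender is unrestricted and the receiver has at most $m$ outcomes, for every $2\le m\le\infty$. When both parties have two outcomes, the cost is of order $G$, the mean number of attempts needed to guess the Schmidt index. The lower bounds rest on two geometric lemmas, which take the place of the double cap conjecture. Both develop an observation of Ref.~\cite{gois}: an average over orthogonal states is differentiable, and its derivatives vanish almost everywhere on its zero set. Two derivatives were used there, whereas we use a number proportional to the dimension, with quantitative bounds. The upper bound comes from a protocol that needs precision $\epsilon$ in only a fraction $O(\epsilon^2)$ of the runs.

Throughout, $\log$ is in base $2$, and $f\asymp g$ means that $f=O(g)$ and $g=O(f)$, infinite values included. Implied constants, and those called $c$ and $c'$, are positive and universal.

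We begin with the geometry. The first lemma concerns two sets of vectors whose scalar product, written as $z+S$, avoids the value zero. Let $\Ann=\{x\in\mathbb C:1/2\le|x|\le1\}$.

\medskip\noindent
{\bf Lemma 1.} {\it Let $n\ge1$, $R>0$ and $d_1\ge\dots\ge d_{n+3}>0$. Let $x,y$ be independent and uniform in $\Ann^{n+3}$, and put $S=\sum_l d_lx_ly_l$. Suppose that the Borel sets $A\subset\Ann^{n+3}$ and $B\subset\Ann^{n+3}\times\{z\in\mathbb C:|z|\le R\}$ satisfy $\Pr[x\in A,\ (y,-S)\in B]=0$. Let $B'$ be the set of $y$ for which the section $B_y=\{z:(y,z)\in B\}$ has positive area. Then}
\be\label{lem1}
\Pr[x\in A,\ y\in B',\ |S|\le R]\le n^2\prod_{l\ne n+2}\frac{17R}{n\,d_l}.
\ee

\noindent
{\bf Proof.} For fixed $y$, restrict the uniform measure of $x$ to $A$ and take its image under $-S$. The Fourier transform of this image is
\[
\hat u(y,\xi)=\Av_x\left[1_A(x)\,e^{i\,{\rm Re}(\bar\xi S)}\right],\qquad \xi\in\mathbb C .
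\]
As a function of $y$, it is obtained from $1_A$ by applying the tensor product of the operators with kernels $e^{i\,{\rm Re}(\bar\xi d_lx_ly_l)}$. On $L^2(\Ann)$ with normalized measure, each of them has norm at most $1$. Since $\Ann$ has area $3\pi/4$, Plancherel's theorem also bounds the norm by $8/(3d_l|\xi|)$. Hence
\[
\Av_y|\hat u(y,\xi)|\le\min\left\{1,\frac{9}{d_{n+3}^2|\xi|^2}\right\}\prod_{l\le n+1}\frac{3}{d_l|\xi|}.
\]
Put $V(y)=(2\pi)^{-2}\int|\xi|^n|\hat u(y,\xi)|\,d^2\xi$. Integration in polar coordinates gives
\[
\Av_yV\le\frac1\pi\prod_{l\ne n+2}\frac3{d_l}.
\]
Thus, for almost every $y$, the image measure has a density $u(y,\cdot)$ of class $C^n$, whose directional derivatives of order $n$ are bounded by $V(y)$.

By hypothesis, for almost every $y$ this density vanishes almost everywhere on $B_y$. The gradient of a $C^1$ function vanishes almost everywhere on its zero set. Iterating, for almost every $y\in B'$ we find a point of the disk $|z|\le R$ at which all derivatives of order less than $n$ vanish. Taylor's formula then gives $u(y,z)\le V(y)(2R)^n/n!$ on the whole disk. The probability in Eq.~(\ref{lem1}) is therefore at most
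\[
\pi R^2\frac{(2R)^n}{n!}\Av_yV\le\frac1{n!}\prod_{l\ne n+2}\frac{6R}{d_l}.
\]
We conclude with $1/n!\le n^2(e/n)^{n+2}$ and $6e<17$. $\square$

\medskip
The second lemma concerns subspaces. Consider the manifold of rank-$r$ projectors on $\mathbb C^N$ with its invariant probability measure, where $r\ge1$ and $t=N-2r\ge0$. A {\it random orthogonal pair} consists of a uniform $P$ and a uniform $Q$ subject to $PQ=0$.

\medskip\noindent
{\bf Lemma 2.} {\it There is a distribution $\sigma$ of pairs $(P,Q)$, with $P$ uniform and $\Av_\sigma\tr PQ\ge 4r^2/(5N)$, that has the following property. If a random orthogonal pair lies in the Borel set $A\times B$ with probability zero, then}
\be\label{lem2}
\sigma(A\times B)\le 2e^{-t^2/(6N)}.
\ee

\noindent
{\bf Proof.} We use the following known facts~\cite{berezin}. The square-integrable functions on the manifold split into inequivalent irreducible representations of $U(N)$, labelled by integers $\nu_1\ge\dots\ge\nu_r\ge0$. Put $n_i=\nu_i+r-i$ and $E_n=n(n+t+1)$. The nonnegative Laplacian $\Lambda$, suitably normalized, has eigenvalues $\Lambda_\nu=\sum_i(E_{n_i}-E_{r-i})$. The function $Q\mapsto\tr PQ-r^2/N$ belongs to $\nu=(1,0,\dots,0)$, for which $\Lambda_\nu=N$. In terms of the principal angles $\theta_j$ between two subspaces, the spherical function of $\nu$ is proportional to
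\be\label{BK}
\frac{\det[J_{n_i}(\cos2\theta_j)]}{\prod_{i<j}(\cos2\theta_i-\cos2\theta_j)},
\ee
where $J_n$ is the Jacobi polynomial with parameters $(t,0)$.

Let $\mathcal Rf(Q)$ be the average of $f(P)$ over the projectors $P$ orthogonal to $Q$. The eigenvalue $\gamma_\nu$ of $\mathcal R$ is the value of (\ref{BK}) when all the angles are $\pi/2$, divided by its value when they are all zero (compare Ref.~\cite{grinberg}). By the hypergeometric series of $J_n$, the ratio $J_n^{(l)}(\pm1)/J_n(\pm1)$ equals $\prod_{s=0}^{l-1}(E_n-E_s)$ times a nonzero factor independent of $n$. So the two values of (\ref{BK}) are
\[
\prod_iJ_{n_i}(\mp1)\prod_{i<j}(E_{n_i}-E_{n_j}),
\]
up to factors independent of $\nu$. Now $|J_n(-1)|=1$ and
\[
t!^2J_n(1)^2=t!^2\binom{n+t}{t}^2=\prod_{s=1}^t\left[E_n+s(t+1-s)\right].
\]
Each bracket equals $(n+s)(n+t+1-s)$, which is at most $N^2/4$ for $n<r$. Using $\gamma_0=1$, we obtain
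\be\label{smooth}
\gamma_\nu^{-2}=\prod_{s=1}^t\prod_{i=1}^r\left[1+\frac{E_{n_i}-E_{r-i}}{E_{r-i}+s(t+1-s)}\right]\ge\left(1+\frac{4\Lambda_\nu}{N^2}\right)^t .
\ee

The operator $Z=(1+4\Lambda/N^2)^{-1}$ is a mixture of heat operators. Hence it is a symmetric Markov kernel with spectrum in $[0,1]$. To sample from $\sigma$, draw a random orthogonal pair and apply $N$ steps of $Z$ to its second member. Then
\[
\sigma(A\times B)=\langle1_B,Z^N\mathcal R1_A\rangle,\qquad
\Av_\sigma\tr PQ=\frac{r^2}N\left[1-\left(1+\frac4N\right)^{-N}\right]\ge\frac{4r^2}{5N}.
\]

Put $h=\lfloor t/2\rfloor$, $u=\mathcal R1_A$ and $v=Z^{-h}u$. Equation~(\ref{smooth}) gives $\|v\|_2\le1$, so $u$ lies in the Sobolev space $H^{2h}$. By hypothesis, $u=0$ almost everywhere on $B$. The weak gradient of a Sobolev function vanishes almost everywhere on its zero set~\cite{gilbarg}. Iterating in local coordinates, all derivatives of $u$ of order at most $2h$ vanish almost everywhere on $B$. For $0\le j\le h$, the function $Z^jv=(1+4\Lambda/N^2)^{h-j}u$ is a combination of such derivatives. Thus $\langle1_B,p(Z)v\rangle=0$ for every polynomial $p$ of degree at most $h$, and
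\[
\sigma(A\times B)=\langle1_B,[Z^{N+h}-p(Z)]v\rangle\le\max_{0\le z\le1}|z^{N+h}-p(z)|.
\]
We choose $p$ as in Ref.~\cite{newman}. For $z=\cos^2\theta$ we have $z^{N+h}=\Av\cos(Y\theta)$, where $Y$ is a sum of $2(N+h)$ independent random signs. Each $\cos(Y\theta)$ is a polynomial in $z$ of degree $|Y|/2$. We keep the terms with $|Y|\le2h$. By Hoeffding's inequality, the error is at most $2e^{-(h+1)^2/(N+h)}\le2e^{-t^2/(6N)}$. $\square$

\medskip
We can now describe the simulation problem. Alice and Bob hold the state
\[
|\Psi\rangle=\sum_{j\ge1}\sqrt{\lambda_j}\,|j\rangle|j\rangle ,
\]
where a finite list of $\lambda_j$ is padded with zeros. They perform generalized measurements $\{A_a\}$ and $\{E_b\}$ with at most countably many outcomes. With $D={\rm diag}(\sqrt{\lambda_j})$, the outcome probabilities are
\be\label{born}
P(a,b)=\tr\left(DA_a^TD\,E_b\right).
\ee
In a classical protocol, each party is given a description of its own measurement, and both know a random variable $X$ independent of the measurements. Private randomness is included in $X$. Alice outputs $a$ and sends a binary string $k$ of length $\ell$, after which Bob outputs $b$. As usual, these responses are assumed jointly measurable in $X$ and the matrix elements of the measurement. The protocol must reproduce Eq.~(\ref{born}) exactly. Its cost is the supremum of $\Av\ell$ over the allowed measurements.

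Let $C_m$ be the infimum of the cost when Alice is unrestricted and Bob has at most $m$ outcomes. Let $C_{\rm bin}$ be the infimum when both have two outcomes. Our upper bounds use prefix-free messages, whereas the lower bounds hold for arbitrary strings. For two-way protocols, $k$ stands for the whole conversation.

The link with the geometry is the following {\it exclusion property}, a form of Lemma~1 of Ref.~\cite{montina}. For fixed $X$, the pairs of measurements that lead to a given string $k$ and to given outcomes form a product set $A\times B$. This is also true for two-way protocols. Suppose that, under some distribution of the measurements, these outcomes have zero quantum probability. By Fubini's theorem, $A\times B$ then has measure zero under that distribution, for almost every $X$ and every $k$.

For the upper bound we need a simulation of a quantum channel whose cost adapts to the transmitted state. As in Ref.~\cite{castellano}, the shared randomness selects a level of precision. We add one bit that removes the first-order rounding error on average. Let $\Pi_n$ be the projector onto the coordinates $2^n\le j<2^{n+1}$, and put $m_n=\min\{m,2^n\}$.

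\medskip\noindent
{\bf Lemma 3.} {\it For each $2\le m\le\infty$ there is a one-way protocol with the following property. Alice is given a unit vector $\psi$ such that
\[
K(\psi)=\sum_{n\ge0}2^n\log(1+a_n^2)<\infty,\qquad\text{where } a_n=\sqrt{m_n}\,\|\Pi_n\psi\|,
\]
and Bob is given a measurement $\{E_b\}$ with at most $m$ outcomes. Then Bob outputs $b$ with probability $\langle\psi|E_b|\psi\rangle$, and $\Av\ell=O(1+K(\psi))$.}

\medskip\noindent
{\bf Proof.} We first construct a sequence of approximations of $\psi$. For each level $i\ge0$, put $\epsilon_i=2^{-i}/100$. Let $n_i$ be the least $n\ge0$ such that
\[
a_l\le\epsilon_i\,2^{-(l-n)/4}/12\quad\text{for all } l>n .
\]
It exists because $2^la_l^2\to0$. The weights $v_{in}=2^{-|n-n_i|/4}/12$ satisfy $\sum_nv_{in}\le1$. By a fixed rule, Alice chooses a vector $c_i$, vanishing on the blocks $n>n_i$, such that
\[
\sqrt{m_n}\,\|\Pi_n(\psi-c_i)\|\le\epsilon_iv_{in}\quad\text{for all } n .
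\]
To describe a vector $x\in\mathbb C^d$ within distance $\eta$, she writes in unary the least integer $s\ge0$ with $\|x\|\le2^s\eta$. She then names a point of an $\eta$-net of that ball, which has at most $(1+2^{s+1})^{2d}$ elements. Applied to the blocks $n\le n_i$, this describes $n_i$ and $c_i$ with
\[
\ell_i=O\Big(2^{n_i}+\sum_n2^n\log_+(2^ia_n)\Big)
\]
bits, where $\log_+=\max\{0,\log\}$. We claim that
\be\label{length}
\sum_i4^{-i}\ell_i=O(1+K(\psi)).
\ee
For the logarithmic terms, use $\sum_i4^{-i}\log_+(2^ia)=O(\log(1+a^2))$. Next, if $n_i=n\ge1$, minimality gives some $l\ge n$ with $4^{-i}=O(a_l^2\,2^{(l-n)/2})$. Summing first over $i$, we get
\[
\sum_i4^{-i}2^{n_i}=O\Big(1+\sum_l\sum_{n\le l}2^n\min\{1,a_l^2\,2^{(l-n)/2}\}\Big)=O\Big(1+\sum_l2^l\min\{1,a_l^2\}\Big),
\]
which proves Eq.~(\ref{length}).

Define
\[
\Gamma_i=\epsilon_i\sum_n\sqrt{v_{in}/m_n}\;\Pi_n,\qquad u_i=\Gamma_i^{-1}(\psi-c_i),\qquad e_{ib}=\|E_b^{1/2}\Gamma_i\|.
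\]
Then $\|u_i\|\le1$. The sum $\sum_b\|\Pi_nE_b\Pi_n\|$ is at most $m$ and at most $\tr\Pi_n$, so it is at most $m_n$. Applying the triangle inequality to $e_{ib}^2=\|E_b^{1/2}\Gamma_i^2E_b^{1/2}\|$, we find
\be\label{errors}
\|E_b^{1/2}(\psi-c_i)\|\le e_{ib},\qquad\sum_be_{ib}^2\le\epsilon_i^2 .
\ee

Next we split each quantum probability among the levels. Fix $b$ with $E_b\ne0$ and omit the index $b$. Mark the first level $i$ at which $\|E^{1/2}c_i\|\ge5e_i$. After each marked level $i'$, mark the first $i>i'$ at which $e_i\le e_{i'}/2$. For a marked level $i$, let $\tilde c$ and $\tilde e$ be the values of $c$ and $e$ at the previous marked level, or zero if there is none. Put $h=\|E^{1/2}(c_i-\tilde c)\|$ and
\begin{align}
\Delta_i&=\|E^{1/2}(\psi-\tilde c)\|^2-\|E^{1/2}(\psi-c_i)\|^2+2(\tilde e^2-e_i^2)\nonumber\\
&=h^2+2(\tilde e^2-e_i^2)+2\,{\rm Re}\langle\Gamma_iE(c_i-\tilde c)|u_i\rangle .\label{delta}
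\end{align}
At unmarked levels put $\Delta_i=0$. Since $e_i\to0$, the first line telescopes to
\be\label{telescope}
\sum_i\Delta_i=\langle\psi|E|\psi\rangle .
\ee
This also holds if no level is marked, because then $\|E^{1/2}\psi\|\le6e_i\to0$.

Given the approximations up to level $i$, Bob knows everything in Eq.~(\ref{delta}) except $u_i$. We now use Krivine's rounding~\cite{krivine}. It provides signs $\alpha(u,X)$ and $\beta(w,X)$, for $u,w$ in the unit ball of a separable Hilbert space, such that
\[
\kappa\,\Av[\alpha(u,X)\beta(w,X)]={\rm Re}\langle w|u\rangle,\qquad\kappa=\frac{\pi}{2\ln(1+\sqrt2)}<2 .
\]
From the single bit $\alpha(u_i,X)$, Bob thus gets, for every vector $w$, an unbiased estimate of ${\rm Re}\langle w|u_i\rangle$ of modulus at most $2\|w\|$. Substituting it in Eq.~(\ref{delta}) gives an unbiased estimate $\hat\Delta_i$ of $\Delta_i$ with
\[
\left|\hat\Delta_i-h^2-2(\tilde e^2-e_i^2)\right|\le4e_ih .
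\]
At unmarked levels put $\hat\Delta_i=0$.

At the first marked level we have $h\ge5e_i$, so $3h^2/25\le\hat\Delta_i\le9h^2/5$. If this level is not zero, then $h\le6e_{i-1}+e_i$, which gives $h\le7.5\,e_{i-1}$. At a later marked level we have $2e_i\le\tilde e\le2e_{i-1}$ and $h\le3\tilde e/2$, so $2e_i^2\le\hat\Delta_i\le29e_{i-1}^2$. Restoring the index $b$ and using Eq.~(\ref{errors}), we obtain for $i\ge1$
\[
\hat\Delta_{ib}\ge0,\qquad\sum_b\hat\Delta_{ib}\le p_i\equiv102\,\epsilon_{i-1}^2 .
\]
Let $p_0=1-\sum_{i\ge1}p_i$, which exceeds $0.98$.

At level zero, put $h_b=\|E_b^{1/2}c_0\|$. Equation~(\ref{errors}) gives $0.99^2\le\sum_bh_b^2\le1.01^2$. The outcomes marked at this level contribute at least $0.99^2-25\epsilon_0^2>5/6$ to the sum. Let $g_b$ be the probability distribution proportional to $h_b^2$ on these outcomes. It does not depend on $X$. The lower bound $3h_b^2/25$ and the Cauchy--Schwarz inequality give
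\[
\hat\Delta_{0b}-\frac{g_b}{10}\ge0,\qquad\sum_b\Big(\hat\Delta_{0b}-\frac{g_b}{10}\Big)\le1.01^2+4.04\,\epsilon_0-0.1<p_0 .
\]

The protocol runs as follows. The shared randomness selects level $i$ with probability $p_i$, independently of the rounding. Alice sends the approximations of levels $0,\dots,i$ and the bit $\alpha(u_i,X)$. Bob outputs $b$ with probability $\hat\Delta_{ib}/p_i$ if $i\ge1$, and with probability $(\hat\Delta_{0b}-g_b/10)/p_0$ if $i=0$. With the remaining probability he samples from $g$.

By Eq.~(\ref{telescope}), the first alternative yields $b$ with overall probability $\langle\psi|E_b|\psi\rangle-g_b/10$. The second therefore occurs with probability $1/10$ and supplies exactly the missing term. The approximation of level $i$ is sent with probability $O(4^{-i})$, so Eq.~(\ref{length}) bounds the average length. $\square$

\medskip
We are ready for the main result.

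\medskip\noindent
{\bf Theorem 1.} {\it For every bipartite pure state, of finite or infinite Schmidt rank, and every $2\le m\le\infty$, the average cost of exact one-way simulation satisfies}
\[
1+C_m\asymp F_m .
\]

\noindent
{\bf Proof.} In this proof $N$ runs over the powers of two, and $T_N=\min\{m,N\}N\lambda_N$. Since $\lambda_j$ is nonincreasing and $j\lambda_j\le1$,
\be\label{dyadic}
F_m\asymp\sum_NN\log(1+T_N),\qquad F_m\ge G\ge1 .
\ee

For the upper bound, assume that $F_m$ is finite. Alice picks a pair $(a,j)$ with probability $\|D(A_a^T)^{1/2}|j\rangle\|^2$ and outputs $a$. She then applies Lemma~3 to the unit vector $\psi$ along $D(A_a^T)^{1/2}|j\rangle$. This reproduces Eq.~(\ref{born}). The average of $|\psi\rangle\langle\psi|$ is $D^2$, so $\Av a_n^2\le T_{2^n}$. Jensen's inequality gives $\Av K(\psi)=O(F_m)$.

For the lower bound, take a protocol of finite cost $C$. Let $N_*$ be the least power of two with $\sum_{j\le N_*}\lambda_j\ge1/2$, and note that $N_*\le4G$. Call $N$ {\it admissible} if $N\ge2^{16}$ and $N^2\ge N_*$.

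Fix a large power of two $M$. For $0\le a<M$, let $w_a(j)=(-1)^{a\cdot(j-1)}$, where the dot is the scalar product of binary expansions. Draw $x$ uniformly from $\Ann^M$ and put $|x,a\rangle=\sum_{j\le M}w_a(j)x_j|j\rangle$. Alice's measurement has the elements
\[
A_a^T=\frac1M|x,a\rangle\langle x,a|,
\]
whose sum is ${\rm diag}(|x_j|^2)\le1$, and one more element that completes it. As the communication is one-way, this fixes the distribution of $\ell$, and $\Av\ell\le C$. We will bound its tail by trying different measurements on Bob's side.

Let $N$ be admissible with $N^2\le M$. Put $n=N/2-3\ge N/4$ and $U_j=\min\{m,N\}N\lambda_j$. Suppose that $d_1\ge\dots\ge d_{N/2}>0$, $R$ and $\rho$ satisfy
\be\label{cond}
d_l^2\le\frac{U_{2l}}{4N^2},\qquad\sum_ld_l^2\le\frac{R^2}4,\qquad0<\rho\le\min\{R,1/6\}.
\ee
We claim that, for every $L\ge0$,
\be\label{tail}
\Pr[\ell>L]\ge\frac{3\rho^2}8-2^{L+1}N^5\prod_{l\ne n+2}\frac{17R}{n\,d_l}.
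\ee

To prove this, draw independently $y$ uniform in $\Ann^{N/2}$ and $z$ uniform in the disk $|z|\le\rho$. Put $q=\min\{m-1,N/2\}$ and $\omega=e^{2\pi i/q}$. For $0\le a<N^2$, let $\eta_a$ be the restriction of $D|x,a\rangle$ to the odd coordinates $j\le N^2$. These carry Schmidt weight at least $1/4$, so $\|\eta_a\|\ge1/4$. For $b=1,\dots,q$, define the linear functionals
\[
f_{ab}(\phi)=\frac1{\sqrt q}\left[\frac{z\langle\eta_a|\phi\rangle}{\|\eta_a\|^2}+\sum_{l=1}^{N/2}\omega^{bl}\,w_a(2l)\frac{d_ly_l}{\sqrt{\lambda_{2l}}}\,\phi_{2l}\right].
\]
Apply Parseval's identity in $b$, and then the Cauchy--Schwarz inequality within each residue class of $l$ modulo $q$. Since $\lceil N/2q\rceil\le N/q\le2N/\min\{m,N\}$, we get
\[
\sum_b|f_{ab}(\phi)|^2\le2(4\rho)^2\|\phi_{\rm odd}\|^2+2\left\lceil\frac N{2q}\right\rceil\frac{\min\{m,N\}}{4N}\|\phi_{\rm even}\|^2\le\|\phi\|^2 .
\]
Thus, for each $a$, the rank-$1$ operators $f_{ab}^\dagger f_{ab}$ and one more element form a measurement $\mathcal M_a$ with at most $m$ outcomes.

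Let $S_b=\sum_ld_lx_{2l}\,\omega^{bl}y_l$. Let $\mathcal E_{ab}$ be the event that Alice's outcome is one of the integers below $M$ congruent to $a$ modulo $N^2$, that Bob outputs $b$ when given $\mathcal M_a$, and that $|S_b|\le R$. These events are disjoint, because Alice's outcome does not depend on Bob's measurement. The first $N^2$ components of $|x,a\rangle$ depend only on $a$ modulo $N^2$. Hence Eq.~(\ref{born}) gives
\[
\Pr[\mathcal E_{ab}]=\frac{\Av\left[|z+S_b|^2\,1_{|S_b|\le R}\right]}{qN^2}\ge\frac{1}{qN^2}\cdot\frac{\rho^2}2\cdot\frac34 ,
\]
where we used $\Av|S_b|^2\le R^2/4$ and Markov's inequality. The union of the events therefore has probability at least $3\rho^2/8$.

Now fix $a$, $b$, a string $k$, the value of $X$, and all components of $x$ other than $x_2,x_4,\dots,x_N$. This fixes $\eta_a$. Let $A$ be the set of $(x_2,\dots,x_N)$ for which Alice sends $k$ and has an outcome congruent to $a$. Let $B$ be the set of $(y,z)$ for which Bob, given $k$ and $\mathcal M_a$, outputs $b$. These outcomes are forbidden when $z=-S_b$. Absorb the phases $\omega^{bl}$ into $y$. By the exclusion property, the hypothesis of Lemma~1 holds for almost all values of the fixed variables. So the probability that $\mathcal E_{ab}$ occurs with message $k$ is bounded by the right side of Eq.~(\ref{lem1}). There are at most $N^3$ pairs $(a,b)$ and fewer than $2^{L+1}$ strings of length at most $L$. This proves Eq.~(\ref{tail}).

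We use the claim twice. First, if $\tau=\min\{1,T_N\}$ is positive, take $d_l=\sqrt\tau/(2N)$ and $R=\rho=\sqrt\tau/272$. Conditions~(\ref{cond}) hold, and each of the $N/2-1$ factors in Eq.~(\ref{tail}) is at most $1/2$. Thus
\[
\Pr[\ell>N/4]\ge c\min\{1,T_N\}-4N^52^{-N/4}.
\]
We insert this in $\Av\ell\ge\sum_N(N/8)\Pr[\ell>N/4]$ and let $M\to\infty$, obtaining
\be\label{first}
\sum_{N\ {\rm admissible}}N\min\{1,T_N\}=O(1+C).
\ee
This controls all the admissible terms of Eq.~(\ref{dyadic}) with $T_N<2^{32}$, and shows that the other admissible terms are finite in number.

Second, if there are such other terms, let $N$ be the largest admissible value with $T_N\ge2^{32}$. Take $d_l=\sqrt{U_{2l}}/(2N)$, $R=1$ and $\rho=1/6$, which again satisfy (\ref{cond}). For $j\le N$ we have $2^{32}\le U_j\le N^2$, so
\[
W\equiv\sum_{j\le N}\log U_j\ge32N .
\]
The factor with index $l$ in Eq.~(\ref{tail}) is at most $136\,U_{2l}^{-1/2}\le U_{2l}^{-1/4}$. Since $U_j$ is nonincreasing, $\sum_{l\ne n+2}\log U_{2l}\ge W/2-3\log N$. Therefore
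\[
\Pr[\ell>W/16]\ge\frac1{96}-2N^62^{-W/16}\ge\frac1{100},
\]
and $W=O(C)$. For powers of two $N'\le N$ we have $T_{N'}\le U_{N'}$, which gives
\[
\sum_{N'\le N}N'\log(1+T_{N'})\le4W=O(C).
\]

Together with Eq.~(\ref{first}), this bounds the admissible part of the sum in Eq.~(\ref{dyadic}) by $O(1+C)$. Since $T_N\le N$, the remaining part is $O(N_*^{3/4})$. Thus $F_m$ is finite and, as $N_*\le4F_m$, it satisfies $F_m=O(1+C+F_m^{3/4})$. Hence $F_m=O(1+C)$. $\square$

\medskip
The theorem shows that, for any fixed finite $m$, the cost is finite exactly when $\sum_jj\lambda_j$ converges. With unrestricted measurements, it is finite exactly when $\sum_jj^2\lambda_j$ converges. For a maximally entangled state of dimension $N\ge2$, the formula reduces to the order $N\log\min\{m,N\}$.

The proof above gives Alice many outcomes, so it does not cover the scenario of Regev and Toner. With two outcomes and a flat spectrum, she can steer Bob's system to a pure state only rarely. Lemma~2 lets us work with subspaces of large dimension instead.

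\medskip\noindent
{\bf Theorem 2.} {\it For every bipartite pure state, the average cost of the exact one-way simulation of two-outcome generalized measurements on both sides satisfies
\[
1+C_{\rm bin}\asymp G .
\]
With two-way communication, the cost is still at least $c\sup_jj^2\lambda_j-c'$.}

\medskip\noindent
{\bf Proof.} Theorem~1 gives $C_{\rm bin}\le C_2=O(F_2)=O(G)$.

For the lower bounds, take any finite collection of powers of two $N\ge4$ with $\lambda_{2N}>0$. For each of them, draw independently a uniform projector $P_N$ of rank $N/4$ on the coordinates $N<j\le2N$. Alice's first outcome corresponds to
\[
A_1^T=\sum_N\lambda_{2N}\,D^{-1}P_ND^{-1}\le1 ,
\]
where $D$ is inverted on its support. Select one block $N$, and let Bob's first outcome correspond to a projector $Q$ of rank $N/4$ in that block. Then $P(1,1)=\lambda_{2N}\tr P_NQ$, which vanishes on orthogonal pairs.

Draw $(P_N,Q)$ from the distribution $\sigma$ of Lemma~2, with $t=N/2$. The outcomes $(1,1)$ then have probability at least $N\lambda_{2N}/20$. Condition on $X$ and on the other projectors. By the exclusion property and Lemma~2, each string $k$ contributes at most $2e^{-N/24}$ to this probability. Consequently,
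\be\label{tail2}
\Pr[\ell>N/24]\ge\frac{N\lambda_{2N}}{20}-4\,(2/e)^{N/24}.
\ee
So far the protocol may be two-way, and Eq.~(\ref{tail2}) gives $\Av\ell\ge N^2\lambda_{2N}/480-O(1)$. This proves the last statement, since $j^2\lambda_j\le16N^2\lambda_{2N}$ for $2N\le j<4N$, and $j^2\lambda_j\le8$ for $j<8$.

In a one-way protocol, the distribution of $\ell$ does not depend on the block selected for Bob. We can then add the bounds (\ref{tail2}):
\[
\Av\ell\ge\sum_N\frac N{48}\Pr[\ell>N/24]\ge\frac1{960}\sum_NN^2\lambda_{2N}-O(1).
\]
Finally, $G=O(1+\sum_NN^2\lambda_{2N})$ when the sum includes all powers of two $N\ge4$. Enlarging the collection completes the proof. $\square$

\medskip
For maximally entangled states, projective measurements suffice, and even a small bias in the marginals is costly.

\medskip\noindent
{\bf Theorem 3.} {\it Let $t\equiv N\pmod 2$ and $|t|\le N/2$. Any exact simulation of all $\pm1$-valued observables of trace $t$ on the two sides of a maximally entangled state of dimension $N$ has average cost at least
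\[
\frac{t^2}{125N}-1,
\]
even with two-way communication.}

\medskip\noindent
{\bf Proof.} Let $P^T$ and $Q$ project onto the smaller eigenspaces of the two observables. They have rank $r=(N-|t|)/2\ge N/4$. The corresponding pair of outcomes has probability $\tr(PQ)/N$, whose mean under $\sigma$ is at least $1/20$. As in the previous proof,
\[
\Pr[\ell>L]\ge\frac1{20}-2^{L+2}e^{-t^2/(6N)}.
\]
For $L=t^2\log e/(6N)-8$, the right side exceeds $1/30$. Hence $\Av\ell\ge L/30$, which implies the stated bound. $\square$

\medskip
For $t=0$ the marginals are uniform and two bits suffice~\cite{regev}. Theorem~3 shows that the average cost diverges once the local expectation value $t/N$ is much larger than $N^{-1/2}$ in modulus, within the stated range. For a fixed nonzero value in that range, the cost is of order $N$, matching the upper bound of Theorem~2.

Rank-$1$ projectors cannot give this result. Suppose that Alice and Bob measure $|\psi\rangle\langle\psi|^T$ and $|\phi\rangle\langle\phi|$ on the same state. With probability $1-2/N$, decided by $X$, let both output $0$ without communicating. Otherwise Alice outputs a shared uniform bit. Using Lemma~3, Bob outputs the same bit with probability $|\langle\phi|\psi\rangle|^2$, and the opposite bit in the remaining cases. This reproduces the joint distribution at an average cost of $(2/N)\,O(N)=O(1)$.

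The dependence on the whole Schmidt spectrum allows us to compute the exact growth rate of the cost for many copies of a state.

\medskip\noindent
{\bf Corollary 1.} {\it Let $|\Psi\rangle$ have finitely many nonzero Schmidt probabilities $\lambda_1,\dots,\lambda_d$, and allow each party to measure its $n$ systems jointly. Then
\begin{align}
\lim_{n\to\infty}\frac1n\log\left[1+C_{\rm bin}(\Psi^{\otimes n})\right]&=2\log\sum_{j\le d}\sqrt{\lambda_j},\label{rate1}\\
\lim_{n\to\infty}\frac1n\log\left[1+C_\infty(\Psi^{\otimes n})\right]&=\min_{0\le\alpha\le1/3}\frac{\log\sum_{j\le d}\lambda_j^\alpha}{1-2\alpha}.\label{rate2}
\end{align}
The first rate is unchanged by two-way communication.}

\medskip\noindent
{\bf Proof.} Let $\mu_1\ge\dots\ge\mu_{d^n}$ be the Schmidt probabilities of $\Psi^{\otimes n}$, and put $s_\alpha=\sum_j\mu_j^\alpha=(\sum_j\lambda_j^\alpha)^n$. Arikan's inequalities~\cite{arikan} state that
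\[
\frac{s_{1/2}^2}{1+n\ln d}\le\sum_jj\mu_j\le s_{1/2}^2 .
\]
With Theorem~2, they give Eq.~(\ref{rate1}). The two-way statement follows from $\sum_jj\mu_j\le(1+n\ln d)\max_jj^2\mu_j$.

By Theorem~1, the rate in Eq.~(\ref{rate2}) is that of $\Sigma=\sum_j\min\{1,j^2\mu_j\}$. Take $0\le\theta\le1$ and $\alpha=\theta/(1+2\theta)$. From $j\le s_\alpha/\mu_j^\alpha$ we get
\[
\Sigma\le\sum_j(j^2\mu_j)^\theta\le s_\alpha^{1+2\theta}=s_\alpha^{1/(1-2\alpha)},
\]
which is the upper bound. Conversely, consider the index sequences with empirical distribution $p$. Their number is $J=2^{nH(p)+o(n)}$, where $H$ is the Shannon entropy, and at least half of them occupy positions $j\ge J/2$. The rate is therefore at least
\[
\max_p\min_{0\le\theta\le1}\Big[(1+2\theta)H(p)+\theta\sum_jp_j\log\lambda_j\Big].
\]
The bracket is concave in $p$ and linear in $\theta$, so the two optimizations can be exchanged. Its maximum over $p$ is $(1+2\theta)\log\sum_j\lambda_j^\alpha$. $\square$

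\medskip
The rate (\ref{rate1}) is the logarithmic negativity of the state. By the monotonicity of the R\'enyi entropies, the rate (\ref{rate2}) is strictly larger unless the spectrum is flat. Thus, allowing many outcomes multiplies the one-way cost of $n$ ebits only by a factor of order $n$, but multiplies that of partially entangled pairs by an exponential factor.

Finally, the results apply to optical modes with arbitrary measurements. Gaussian states with Gaussian measurements can be simulated at a cost logarithmic in the energy~\cite{castellano}. The general cost is much higher.

\medskip\noindent
{\bf Corollary 2.} {\it (a) For the two-mode squeezed vacuum with mean photon number $\bar n$ per mode, and $2\le m\le\infty$,
\[
1+C_{\rm bin}\asymp1+\bar n,\qquad1+C_m\asymp(1+\bar n)\log^2\left(1+\min\{m,1+\bar n\}\right).
\]
(b) Let $m\ge2$ be finite. Consider the one-way protocols that exactly simulate the transmission of any finite-energy pure state of one mode, followed by any measurement with at most $m$ outcomes. Charge each protocol the supremum of its average length over the sources with mean photon number at most $\bar n$. The optimal cost $C$ satisfies $1+C\asymp1+m\bar n$.}

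\medskip\noindent
{\bf Proof.} (a) Here $G=1+\bar n$ and $\lambda_j=G^{-1}(1-1/G)^{j-1}$. Put $u=\min\{m,G\}$. Then $\min\{m,j\}j\lambda_j=O(u\,e^{-j/(2G)})$, so $F_m=O(G\log^2(1+u))$. For large $u$, we also have $\min\{m,j\}j\lambda_j\ge\sqrt u$ whenever $G\le j\le(G/4)\ln u$, which gives the matching lower bound. For bounded $u$, use $F_m\ge G$.

(b) Let $|j\rangle$ be the state with $j-1$ photons. Then $K(\psi)\le1+4m\sum_j(j-1)|\psi_j|^2$, and Lemma~3 gives the upper bound. For the lower bound, put $J=\lceil m\max\{1,\bar n\}\rceil$ and
\[
\lambda_1=1-\bar n/J,\qquad\lambda_2=\dots=\lambda_{J+1}=\bar n/J^2 .
\]
The reduced state $D^2$ has mean photon number at most $\bar n$. As in the proof of Theorem~1, a channel protocol simulates $|\Psi\rangle$ using only sources whose average state is $D^2$. Hence $C\ge C_m$. The terms with $j>J/2$ give $F_m\ge c\,m\bar n$. $\square$

\medskip
To summarize, the average one-way cost of exactly simulating a bipartite pure state is given, up to universal constants, by an explicit function of its Schmidt spectrum. For two-outcome measurements it is the mean Schmidt index, although their correlation alone costs two bits. Our lower bounds rely on outcomes of probability zero, and we have not extended them to simulations with a fixed error. It also remains to find the two-way cost for a general spectrum, and to decide whether the bound of Theorem~3 is sharp for $|t|\ll N$.

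\end{document}
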